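# Online estimation of sparse normal means: exact minimax risk at every horizon and the optimal regret

Claude

*Autonomous unpublished manuscript*

## Abstract

This article studies the estimation of normal means that arrive in arbitrary order and must be estimated immediately. In the batch setting, false discovery rate thresholds adapt to unknown sparsity with the exact minimax constant. We prove that thresholds set online by $\alpha$-investing do so too, and that their risk inflation has the optimal constant. We then construct a single online estimator, knowing neither the horizon $n$ nor the number $k$ of signals, whose worst-case risk is $1+o(1)$ times the batch minimax risk uniformly over $1\le k\le n$. Finally, for bounded means, we show that the minimax regret against the best fixed decision rule is of order $(\log n)^3/(\log\log n)^2$. The earlier bounds that we know of for this sequential compound problem grow polynomially in $n$.

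## 1 Introduction

Streaming feature selection, continuous experimentation and monitoring all produce long sequences of noisy effects, most of which are null. The size of each effect must be reported when it is measured, before the length of the stream or the number of signals is known.

The batch version of this problem is well understood. With $k=o(n)$ signals among $n$ normal means, the minimax squared error is asymptotically $2k\log(n/k)$ [8, 18]. Abramovich, Benjamini, Donoho and Johnstone [1] showed that false discovery rate (FDR) thresholding attains this value without knowing $k$, over a wide range of sparsities. Jiang and Zhang obtained guarantees relative to the best soft threshold [17] and to the best coordinatewise rule [16]. These methods read the entire sample before estimating any coordinate.

The online counterpart of FDR control is $\alpha$-investing [10, 15]. Its optimality as a testing method is studied in [5]. Foster and Stine [11] raised the question of the risk of the resulting estimators and investigated it numerically by dynamic programming. To our knowledge, it has remained open whether these estimators, or any online estimator, adapt to sparsity with the exact minimax constant.

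A more demanding benchmark is the best fixed rule for the actual sequence of means. This is the sequential version of Robbins' compound decision problem [23], studied by Samuel [25], Gilliland [14] and, for normal means, Susarla [27]. The cumulative regret bounds that we know of for arbitrarily ordered means grow polynomially in $n$. The lower bound of Polyanskiy and Wu [20], which already holds in the batch setting, is of order $(\log n/\log\log n)^2$.

Our first contribution answers the adaptation question. Thresholds set by $\alpha$-investing attain the exact minimax constant whenever $1\le k=o(n)$ (Corollary 1). A refinement attains it uniformly over all $k$, and comes within $O(\log^4 n)$ of the best threshold for every individual sequence (Proposition 3 and Corollary 2).

Our second contribution is the minimax rate of the sequential compound problem for bounded normal means (Proposition 4). It improves both the upper and the lower bounds above.

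Section 2 defines the benchmarks and Section 3 recalls the tools. Section 4 analyzes $\alpha$-investing, Section 5 gives the oracle inequalities, and Section 6 discusses limitations. Proofs are collected in Appendix A.

## 2 Problem Formalization: Estimating normal means in a stream

**Online estimators.** At time $t$ we observe $Y_t=\theta_t+Z_t$. The $\theta_t$ are arbitrary real numbers and the $Z_t$ are independent standard normal variables, with density $\varphi$. An estimator is *online* if $\hat\theta_t$ depends only on $Y_1,\dots,Y_t$. Its risk at horizon $n$ is
$$\mathcal R_n(\hat\theta,\theta)=\sum_{t\le n}\mathbf E(\hat\theta_t-\theta_t)^2 .$$
A *rule* is a measurable function $f:\mathbb R\to\mathbb R$, with risk $r(f,\mu)=\mathbf E(f(\mu+Z)-\mu)^2$. The hard and soft threshold rules are $H_\lambda(y)=y\mathbf 1\{|y|>\lambda\}$ and $\operatorname{sign}(y)(|y|-\lambda)_+$. We write $\mathcal T$ for the set of all these rules, with $\lambda\geq 0$.

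**Minimax risk and risk inflation.** Let $\Theta(n,k)$ be the set of sequences with at most $k$ nonzero entries among the first $n$. Let $\mathcal R^*(n,k)$ be the minimax risk over $\Theta(n,k)$ among all batch estimators, which may know $n$ and $k$. Define
$$\beta(\varepsilon)=\inf_f\Big\{(1-\varepsilon)r(f,0)+\varepsilon\sup_\mu r(f,\mu)\Big\},\qquad 0\le\varepsilon\le1,$$
where $f$ ranges over rules of bounded risk. This function is concave, nondecreasing and continuous, and $\beta(0)=0$. We use three classical facts about batch estimation as $n\to\infty$.

- **F.1** [8; 18, Chapter 8]. If $1\le k=o(n)$, then $\mathcal R^*(n,k)\sim2k\log(n/k)$. If $k/n\to\varepsilon>0$, then $\mathcal R^*(n,k)\sim n\beta(\varepsilon)$.
- **F.2** [7]. Fix $0<p<2$. If $\varepsilon\to0$ and $n\varepsilon/(\log(1/\varepsilon))^{p/2}\to\infty$, the minimax risk over $\{\sum_{t\le n}|\theta_t|^p\le n\varepsilon\}$ is asymptotic to $n\varepsilon(2\log(1/\varepsilon))^{1-p/2}$.
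- **F.3** [6, 9]. The *risk inflation* of an estimator is $\sup_\theta \mathcal R_n(\hat\theta,\theta)/(1+s_n)$, where $s_n=\sum_{t\le n}(\theta_t^2\wedge1)$. Its smallest possible value is asymptotic to $2\log n$.

**Regret.** An oracle that knows the empirical distribution of $\theta_1,\dots,\theta_n$ can apply its Bayes rule, which is the best fixed rule. The regret against this oracle is
$$\operatorname{Reg}_n(\hat\theta,\theta)=\mathcal R_n(\hat\theta,\theta)-\inf_f\sum_{t\le n}r(f,\theta_t).$$

## 3 Background: Online thresholds and risk estimates

**$\alpha$-investing.** Given a level $\alpha_t$ determined by the past, define $\lambda_t$ by $\mathbf P(|Z|>\lambda_t)=\alpha_t$. We record the rejection $R_t=\mathbf 1\{|Y_t|>\lambda_t\}$ and report $H_{\lambda_t}(Y_t)$. We use $\alpha$-investing in its LORD form [15], where each rejection earns an amount $\omega\in(0,1)$ that is spent over later rounds:
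$$\alpha_t=\omega\sum_{s=0}^{t-1}R_s\gamma_{t-s},\qquad R_0=1. \tag{1}$$
The spending sequence satisfies $\sum_{j\ge1}\gamma_j\le1$ and, for some constant $A$,
$$\frac{e^{-A(1+\sqrt{\log j})}}{j}\le\gamma_j\le\frac{A}{j\log^2(ej)}. \tag{2}$$
This covers $\gamma_j\propto1/(j\log^2(ej))$ and the default choice $\gamma_j\propto\log(j\vee2)/(je^{\sqrt{\log j}})$ of [15]. We denote the estimator by $\hat\theta^{\rm inv}$.

**Risk estimates and Bayes rules.** For a smooth rule $f$ with bounded derivative, Stein's identity [26] gives
$$\mathbf E\,S(f,\mu+Z)=r(f,\mu),\qquad S(f,y)=(f(y)-y)^2+2f'(y)-1 .$$
We also need the complete class theorem for a normal mean.

- **F.4** [3, 24]. For every rule $f$ of bounded risk there is a nonzero measure $G$, with $p=\varphi*G$ finite everywhere, such that the generalized Bayes rule $\tilde f(y)=y+p'(y)/p(y)$ satisfies $r(\tilde f,\mu)\le r(f,\mu)$ for all $\mu$.

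**Limitations of existing arguments.** Two difficulties separate the online problem from the batch problem.

- **P.1** After a long silence the levels are tiny, a phenomenon known as $\alpha$-death [21]. A signal just below the threshold can then cost about $2\log n$, far more than $2\log(n/k)$. A missed signal earns nothing, so the loss can recur. FDR guarantees do not control these losses.
- **P.2** Unbiased loss estimates can be passed to an expert algorithm, as in universal filtering [28]. The standard analysis then loses order $\sqrt n$, which exceeds the entire minimax risk of a very sparse problem.

## 4 Adapting to sparsity with $\alpha$-investing

We resolve P.1 by charging missed signals to the silence that precedes them. A high threshold requires a long time since the last rejection. A signal large enough to be costly has a sufficient chance of ending that silence, and completed silences have total length at most $n$.

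**Proposition 1.** *Under (1) and (2) there is $C=C(\omega,A)\geq 3$ such that, for every $n$, every $\theta$ and every $\tau\ge C$,*
$$\mathcal R_n(\hat\theta^{\rm inv},\theta)\le\sum_{t\le n}(\theta_t^2\wedge\tau^2)+C(1+s_n)\log\tau+ne^{-\tau^2/2+C\tau}. \tag{3}$$

Appendix A.1 contains the proof. The estimator does not depend on $\tau$, so we may choose $\tau$ to suit the parameter class.

**Corollary 1.** *For every fixed $\omega\in(0,1)$, the estimator $\hat\theta^{\rm inv}$ is asymptotically minimax, constant included, over $\Theta(n,k)$ whenever $1\le k=o(n)$ and over the $\ell_p$ balls of F.2. Its risk inflation is $(2+o(1))\log n$.*

To see this, take $\tau=\sqrt{2\log(1/\varepsilon)}+2C$, so that the last term of (3) is at most $n\varepsilon$.

- On $\Theta(n,k)$, take $\varepsilon=k/n$. The bound is $k\tau^2+O(k\log\tau)$.
- On an $\ell_p$ ball, the first sum is at most $n\varepsilon\tau^{2-p}$, and $s_n\le n\varepsilon$.
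- For risk inflation, take $\varepsilon=1/n$ and bound the first sum by $\tau^2s_n$.

The batch theorem of [1] gives the exact constant for limiting FDR levels up to $1/2$. Here every payout below $1$ is allowed.

**Bounded memory.** In monitoring, the risk over a recent window may matter more than the risk since the start. Rebjock et al. [22] prevent $\alpha$-death by discounting past rejections and keeping the levels above a floor. A floor also gives exact risk bounds on sliding windows. Let
$$\ell_t=t-\max\{s<t:R_s=1\}$$
be the time since the last rejection.

**Proposition 2.** *Fix an integer $W\geq1$, assume (2), and use the levels $\alpha_t=\omega\gamma_{\ell_t\wedge W}$. On every window of $W$ consecutive rounds, inequality (3) holds with $n=W$ and all sums restricted to the window. The constant depends only on $\omega$ and $A$.*

Appendix A.2 contains the proof. In particular, a window with $1\le k=o(W)$ signals has risk at most $(2+o(1))k\log(W/k)$, whatever preceded it.

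## 5 Competing with oracles

**Aggregation without labels.** We resolve P.2 with exponential weights on Stein's risk estimates, which were used in the batch setting by Leung and Barron [19]. Averaging predictions gains their variance, while noisy losses cost a multiple of the variance of the losses. This type of cancellation is standard in aggregation [2]. The useful feature of the following version is that its conditions involve only *pairs* of rules.

Write $\mathbf E_t$ and $\mathbf P_t$ for expectation and probability given the observations before time $t$.

**Lemma 5.1.** *At each time $t$, let finitely many rules $f_{t,j}$ and loss functions $L_{t,j}$ be determined by the past. Suppose that for some $\eta,\xi>0$ and all $t,i,j$, with the functions evaluated at $Y_t$,*
$$|\mathbf E_tL_{t,j}-r(f_{t,j},\theta_t)|\le\xi,\qquad \eta|L_{t,i}-L_{t,j}|\le1,$$
$$\eta\,\mathbf E_t(L_{t,i}-L_{t,j})^2\le\mathbf E_t(f_{t,i}-f_{t,j})^2+\xi. \tag{4}$$
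*Given a prior $\pi$, define probability weights $w_{t,j}\propto\pi_j\exp(-\eta\sum_{s<t}L_{s,j}(Y_s))$ and report $\hat\theta_t=\sum_jw_{t,j}f_{t,j}(Y_t)$. Then, for every $m$ and $j$,*
$$\mathcal R_m(\hat\theta,\theta)\le\sum_{t\le m}\mathbf E\,r(f_{t,j},\theta_t)+\frac{\log(1/\pi_j)}{\eta}+3m\xi .$$

Appendix A.3 contains the proof. We now give two instances.

**Arbitrary means.** Stein's formula does not apply to hard thresholding. We therefore replace each candidate by the better rule supplied by F.4. Bounded risk forces this rule to be analytic in a strip, and analyticity gives (4).

**Proposition 3.** *There is a single online estimator $\hat\theta$ such that, for every $n$, every $0\le k\le n$ and every $\theta\in\Theta(n,k)$,*
$$\mathcal R_n(\hat\theta,\theta)\le\mathcal R_n(\hat\theta^{\rm inv},\theta)+2, \tag{5}$$
$$\mathcal R_n(\hat\theta,\theta)\le n\beta(k/n)+C\log^4(2n), \tag{6}$$
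$$\mathcal R_n(\hat\theta,\theta)\le\inf_{f\in\mathcal T}\sum_{t\le n}r(f,\theta_t)+C\log^4(2n), \tag{7}$$
*where $C$ depends only on $\omega$ and $A$.*

Appendix A.4 contains the proof. The quantity $n\beta(k/n)$ is exactly the minimax risk among fixed rules chosen with knowledge of $n$ and $k$.

**Corollary 2.** *This estimator satisfies*
$$\lim_{n\to\infty}\ \max_{1\le k\le n}\ \frac{\sup_{\theta\in\Theta(n,k)}\mathcal R_n(\hat\theta,\theta)}{\mathcal R^*(n,k)}=1 .$$

Indeed, the ratio is at least $1$, and it suffices to consider subsequences along which $k/n$ converges. If the limit is zero, use (5) and Corollary 1. Otherwise use (6) and F.1.

**Bounded means.** When the means are bounded we can compete with every rule, and the cost can be determined up to constants.

**Proposition 4.** *For every $B>0$ there are $c_B,C_B>0$ such that, for all sufficiently large $n$,*
$$c_B\frac{(\log n)^3}{(\log\log n)^2}\le\inf_{\hat\theta\ {\rm online}}\ \sup_{\theta\in[-B,B]^n}\operatorname{Reg}_n(\hat\theta,\theta)\le C_B\frac{(\log n)^3}{(\log\log n)^2}.$$
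*One estimator, depending only on $B$, attains the upper bound at all these horizons. The lower bound also holds for randomized estimators that know $n$.*

Appendices A.5 and A.6 contain the proof. The lower bound uses i.i.d. means from an unknown distribution. Thus arbitrary ordering costs at most a constant factor over the sequential empirical Bayes problem.

## 6 Conclusion, Limitations, and Future Work

Committing to each estimate immediately does not change the minimax constant for sparse normal means, at any sparsity level. When signals are rare, a standard $\alpha$-investing rule already attains that constant. Against the best fixed rule for a bounded sequence, the optimal regret is of order $(\log n)^3/(\log\log n)^2$.

The estimators of Section 4 are explicit, but we make no claim of efficiency for those of Section 5. Proposition 3 uses a complete class theorem, and Proposition 4 aggregates quasi-polynomially many rules. We do not claim that the exponent $4$ in Proposition 3 is optimal, and we have not optimized the dependence on $B$. All results assume independent Gaussian noise of known variance. Serially dependent noise and correlated streaming features are natural next cases.

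## Appendix A: Omitted proofs

Constants $c,C>0$ may change between lines. They depend only on $\omega,A$ in A.1–A.4, and only on $B$ in A.5–A.6.

Let $\kappa(x)=x\log(e/x)$, with $\kappa(0)=0$. This function is concave, subadditive and increasing on $[0,1]$. We begin with standard estimates for hard thresholding.

**Lemma A.1.** *Let $Y=\mu+Z$, $\lambda\geq0$ and $\alpha=\mathbf P(|Z|>\lambda)$. Then:*

1. *$\lambda^2\le2\log(1/\alpha)$ and $r(H_\lambda,0)=\mathbf E Z^2\mathbf 1\{|Z|>\lambda\}\le2\kappa(\alpha)$.*
2. *$\mathbf P(|Y|>\lambda)\le\alpha+C(\mu^2\wedge1)$.*
3. *$r(H_\lambda,\mu)\le\mu^2\mathbf P(|Y|\le\lambda)+2\kappa(\alpha)+C(\mu^2\wedge1)$.*
4. *$\mu^2\mathbf P(|Y|\le\lambda)\le\lambda^2+1$ and $r(H_\lambda,\mu)\le\lambda^2+2$.*

*Proof.* We have $\alpha\le e^{-\lambda^2/2}$. Mills' inequality gives $r(H_\lambda,0)=2\lambda\varphi(\lambda)+\alpha\le(\lambda^2+2)\alpha$. This proves 1. Next,
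$$r(H_\lambda,\mu)=\mu^2\mathbf P(|Y|\le\lambda)+\mathbf EZ^2\mathbf 1\{|Y|>\lambda\}.$$
For $q(z)=\varphi(z)$ or $q(z)=z^2\varphi(z)$, the function $\mu\mapsto\int_{|y|>\lambda}q(y-\mu)\,dy$ is even and at most $1$. Its second derivative is bounded by $\int|q''|$. This proves 2 and 3.

The first claim of 4 is immediate if $|\mu|\le\lambda$. If $|\mu|=\lambda+x$ with $x>0$, use $\mathbf P(Z\ge x)\le1/(1+x^2)$ and $(\lambda+x)^2\le(\lambda^2+1)(1+x^2)$. The second claim follows from the displayed decomposition. ∎

### A.1 Proof of Proposition 1

**Missed signals.** Since $\alpha_t\ge\omega\gamma_{\ell_t}$, condition (2) and Lemma A.1 give $\lambda_t\le\sqrt{2\log\ell_t}+A'$ for a constant $A'$. Hence
$$\ell_t\ge\exp(\lambda_t^2/2-A'\lambda_t). \tag{8}$$
We claim that, for $\tau\ge\max(A'+2,3)$,
$$\theta_t^2\,\mathbf P_t(R_t=0)\le(\theta_t^2\wedge\tau^2)+e^{-\tau^2/2+C\tau}\,\ell_t\,\mathbf P_t(R_t=1). \tag{9}$$
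Put $\sigma=\tau-1$. The claim is immediate if $|\theta_t|\le\tau$, and follows from Lemma A.1(4) if $\lambda_t\le\sigma$. In the remaining case, $|\theta_t|>\tau$ and $\lambda_t=\sigma+x$ with $x>0$. Then
$$\mathbf P_t(R_t=1)\ge\mathbf P(x-1<Z<x)\ge ce^{-x^2/2}.$$
The left side of (9) is at most $\lambda_t^2+1\le e^{\lambda_t}$. Together with (8), this gives
$$\frac{\theta_t^2\,\mathbf P_t(R_t=0)}{\ell_t\,\mathbf P_t(R_t=1)}\le C\exp\Big(-\frac{\sigma^2}2-\sigma x+(A'+1)(\sigma+x)\Big)\le Ce^{-\sigma^2/2+(A'+1)\sigma},$$
which proves (9).

The gaps between rejections are disjoint, so $\sum_{t\le n}\ell_tR_t\le n$. Summing (9) yields
$$\sum_{t\le n}\theta_t^2\,\mathbf P(R_t=0)\le\sum_{t\le n}(\theta_t^2\wedge\tau^2)+ne^{-\tau^2/2+C\tau}. \tag{10}$$

**Number of rejections.** Let $K=\sum_{t=0}^nR_t$. By (1), $\sum_{t\le n}\alpha_t\le\omega K$. Lemma A.1(2) then gives $\mathbf EK\le1+\omega\mathbf EK+Cs_n$, so
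$$\mathbf EK\le C(1+s_n). \tag{11}$$

**Retained noise.** Split the sum in (1) at lag $m=\lceil e^{\tau^2}\rceil$. By (2),
$$\sum_{j\le m}\kappa(\omega\gamma_j)\le\sum_{j\le m}\frac C{j\log(ej)}\le C\log\tau,\qquad\sum_{j>m}\gamma_j\le\frac A{\tau^2}.$$
Use subadditivity of $\kappa$ to separate each lag $j\le m$ from the total contribution $x$ of the larger lags. Bound the latter by the tangent inequality $\kappa(x)\le\tau^2x+e^{-\tau^2}$. We obtain
$$\sum_{t\le n}\kappa(\alpha_t)\le CK\log\tau+ne^{-\tau^2}. \tag{12}$$
Apply Lemma A.1(3) conditionally at each round and insert (10)–(12). Enlarging $C$ gives (3). ∎

### A.2 Proof of Proposition 2

Let $I$ be the window and put $K=1+\sum_{t\in I}R_t$. Inequalities (8) and (9) hold with $\ell_t\wedge W$ in place of $\ell_t$. Moreover $\sum_{t\in I}(\ell_t\wedge W)R_t\le2W$, because only the first gap can start before $I$. This gives (10) on $I$.

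Each level in $I$ equals either $\omega\gamma_W$ or $\omega\gamma_{t-s}$, where $s$ is a rejection time in $I$ or the last one before $I$, possibly $0$. There are at most $K$ such times. By (2), $W\gamma_W$ and $W\kappa(\omega\gamma_W)$ are bounded. Hence $\sum_{t\in I}\alpha_t\le\omega K+C$, and the arguments for (11) and (12) apply on $I$. ∎

### A.3 Proof of Lemma 5.1

Write $\bar L_t=\sum_iw_{t,i}L_{t,i}$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$\log\sum_iw_{t,i}e^{-\eta L_{t,i}}\le-\eta\bar L_t+\eta^2\operatorname{Var}_{w_t}(L_t).$$
The left sides telescope, and their sum is at least $\log\pi_j-\eta\sum_{t\le m}L_{t,j}$. Thus
$$\sum_{t\le m}\big(\bar L_t-L_{t,j}-\eta\operatorname{Var}_{w_t}(L_t)\big)\le\frac{\log(1/\pi_j)}\eta. \tag{13}$$
The weights are determined by the past, and $\operatorname{Var}_w(x)=\frac12\sum_{i,i'}w_iw_{i'}(x_i-x_{i'})^2$. Therefore (4) gives
$$\eta\,\mathbf E_t\operatorname{Var}_{w_t}(L_t)\le\mathbf E_t\operatorname{Var}_{w_t}(f_t)+\xi/2.$$
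Expanding the square also gives
$$\mathbf E_t(\hat\theta_t-\theta_t)^2=\sum_iw_{t,i}r(f_{t,i},\theta_t)-\mathbf E_t\operatorname{Var}_{w_t}(f_t).$$
So the conditional excess risk over rule $j$ is at most the conditional mean of the $t$-th term of (13), plus $3\xi$. Sum over $t$ and take expectations. ∎

### A.4 Proof of Proposition 3

We first verify (4). Related variance bounds for Stein's estimate appear in the batch analysis of [12].

**Lemma A.2.** *Let $N\ge4$ and $\Lambda\ge1$. Let $f_1,f_2$ be generalized Bayes rules whose risks are everywhere at most $\Lambda^2/2$. Their derivatives are bounded and $|S(f_j,\cdot)|\le C\Lambda^2$. For every $\mu$, with all functions evaluated at $\mu+Z$,*
$$\mathbf E\big(S(f_1,\cdot)-S(f_2,\cdot)\big)^2\le C\Lambda^2\log^2N\,\big(\mathbf E(f_1-f_2)^2+\Lambda^2N^{-4}\big).$$

*Proof.* Write either rule as $f(y)=y+g(y)$, where $g=p'/p$. It is nondecreasing, since $f'$ is a posterior variance. Consequently $r(f,\mu)\ge\frac12(f(\mu)-\mu)^2$, and $|g|\le\Lambda$ on $\mathbb R$.

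The function $p$ is entire. For real $x,y,v$ it satisfies
$$|p(x+\mathrm iv)|\le e^{v^2/2}p(x),\qquad p(x)\le e^{\Lambda|x-y|}p(y).$$
Thus $|p(z)|\le5p(y)$ for $|z-y|\le1/\Lambda$. Cauchy's estimate gives $|p'(z)|\le10\Lambda p(y)$ for $|z-y|\le1/(2\Lambda)$.

Put $\rho=1/(20\Lambda)$. It follows that $|p(z)|\ge p(y)/2$ for $|z-y|\le\rho$. Hence $g$ is analytic and bounded by $20\Lambda$ in the strip $|\operatorname{Im}z|\le\rho$. On the real line $|g'|\le400\Lambda^2$, which bounds $S=1+g^2+2g'$.

Let $h=f_1-f_2=g_1-g_2$ and $u(z)=(2\pi)^{-1/4}h(z)e^{-(z-\mu)^2/4}$. Then $\|u\|_2^2=\mathbf Eh^2$, and the squared $L^2$ norms of $u(\cdot\pm\mathrm i\rho)$ are at most $C\Lambda^2$. Shifting the contour and applying Plancherel's identity gives
$$\int e^{2\rho|\zeta|}|\hat u(\zeta)|^2\,d\zeta\le C\Lambda^2 .$$
Split the Fourier integral for $\|u'\|_2^2$ at $|\zeta|=\Omega:=2\rho^{-1}\log N$. Since $\zeta^2e^{-2\rho\zeta}$ decreases beyond $\Omega$,
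$$\mathbf E(h'-Zh/2)^2=\|u'\|_2^2\le\Omega^2\big(\mathbf Eh^2+C\Lambda^2N^{-4}\big).$$
Splitting at $Z^2=12\log N$ gives $\mathbf EZ^2h^2\le12\log N\,\mathbf Eh^2+C\Lambda^2N^{-4}$. These two bounds control $\mathbf Eh'^2$. The result follows from $S(f_1,\cdot)-S(f_2,\cdot)=(g_1+g_2)h+2h'$. ∎

**Construction.** Set $N_0=0$ and $N_l=2^{2^l}$ for $l\ge1$. Run $\hat\theta^{\rm inv}$ in the background from time $1$. On each epoch $(N_{l-1},N_l]$, write $N=N_l$ and start a fresh aggregation of the following candidates.

- Candidate $0$ is the current $\alpha$-investing rule $H_{\lambda_t}$.
- Include the hard and soft threshold rules on a grid of mesh at most $N^{-2}$ in $[0,\lambda^*]$, with both endpoints, where $\lambda^*=4\sqrt{\log N}$.
- For each $\varepsilon=k/m$ with $1\le k\le m\le N$, include a rule $f_\varepsilon$ within $1/N$ of the infimum defining $\beta(\varepsilon)$.

There are at most $CN^3$ candidates. Each has risk everywhere at most $C\log N$. For thresholds this follows from $\lambda_t^2\le C\log N$, Lemma A.1(4), and the bound $(1+\lambda)^2$ for soft thresholding. For $f_\varepsilon$, apply Lemma A.1 with $\lambda^2=2\log(1/\varepsilon)$ to get $\beta(\varepsilon)\le4\kappa(\varepsilon)$. Hence $\sup_\mu r(f_\varepsilon,\mu)\le4\log(eN)+1$.

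Replace each candidate by a dominating rule from F.4. Since $\lambda_t$ takes finitely many values, this raises no measurability issue. By Lemma A.2, the conditions of Lemma 5.1 hold with $L=S$, $\xi=N^{-2}$ and $\eta=c/\log^3N$, for a small enough $c$.

Give candidate $0$ prior mass $1-\eta/N$, and split the remainder equally. On every initial part of the epoch, the excess risk is at most $5/N$ over candidate $0$, and at most $C\log^4N$ over any other candidate. Since $\sum_{l\geq1}5/N_l<2$, this proves (5).

The last epoch meeting $[1,n]$ has $N_l\le4\vee n^2$. So the terms $\log^4N_l$ over these epochs sum to at most $C\log^4(2n)$.

**Proof of (6).** Suppose that the part of epoch $l$ inside $[1,n]$ has $m_l$ rounds and $k_l$ signals. If $k_l\ge1$, the rule $f_{k_l/m_l}$ has risk at most $m_l\beta(k_l/m_l)+1$ there. If $k_l=0$, the rule $H_{\lambda^*}$ has risk at most $C$. Concavity and monotonicity give $\sum_lm_l\beta(k_l/m_l)\le n\beta(k/n)$.

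**Proof of (7).** It suffices to show that, for each threshold rule, some grid rule has risk larger by at most $C/N$, uniformly in $\mu$.

Both risks are $C(1+\lambda^{*2})$-Lipschitz in $\lambda\in[0,\lambda^*]$. For soft thresholding this holds because $\sqrt r$ is $1$-Lipschitz in $\lambda$. For hard thresholding it follows from
$$\partial_\lambda r(H_\lambda,\mu)=\sum_{x\in\{\lambda-\mu,\ \lambda+\mu\}}\lambda(\lambda-2x)\varphi(x),$$
where the two terms are counted separately. This handles $\lambda\le\lambda^*$.

For $\lambda>\lambda^*$, compare with the threshold $\lambda^*$. Its hard version has larger loss only if $|\mu+Z|>\lambda^*$ and $|Z|>|\mu|$, which forces $|Z|>\lambda^*/2$. Its soft version has larger loss only if it overshoots $\mu$ in the direction of the observation, and its error is then $|Z|-\lambda^*>0$. In both cases the excess risk is at most
$$\mathbf EZ^2\mathbf 1\{|Z|>\lambda^*/2\}\le2\kappa(N^{-2})\le C/N.\qquad ∎$$

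### A.5 Proof of the upper bound in Proposition 4

The optimal rate needs a sharper version of (4). We use polynomial approximation and a weighted Bernstein inequality, a technique used by Chen and Wu [4] for batch empirical Bayes estimation. We prove the version we need.

**Lemma A.3.** *Let $V$ be continuously differentiable with $|V'(y)-y|\le b$. In the norm of $L^2(e^{-V})$, every polynomial $P$ of degree at most $D$ satisfies*
$$\|yP\|\le(2\sqrt{D+1}+3b)\|P\|,\qquad\|P'\|\le\big((1+b)\sqrt D+b\big)\|P\| .$$

*Proof.* Let $q_k$ be the orthonormal polynomials, with recurrence $yq_k=a_{k+1}q_{k+1}+c_kq_k+a_kq_{k-1}$ and $a_k>0$ for $k\geq1$. Put $\epsilon(y)=V'(y)-y$. For $j\le k$, integration by parts gives
$$\langle q_k',q_j\rangle=\langle(y+\epsilon)q_k,q_j\rangle .$$
Taking $j=k$ shows $|c_k|\le b$. Comparing leading coefficients gives $\langle q_k',q_{k-1}\rangle=k/a_k$. Hence $k/a_k\ge a_k-b$, and so $a_k\le\sqrt k+b$. The recurrence now proves the first inequality.

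The same identity shows that $q_k'-a_kq_{k-1}$ is the projection of $\epsilon q_k$ onto polynomials of degree below $k$. Its norm is at most $b$. Expanding $P$ in the $q_k$ and using Cauchy–Schwarz proves the second inequality. ∎

Use the epochs of A.4 and consider one with endpoint $N$. We may assume that $N$ is large in terms of $B$, since reporting $0$ in the earlier epochs costs a constant. Put $D=\lceil6\log N/\log\log N\rceil$.

For a probability measure $G$ on $[-B,B]$, its Bayes rule is
$$f_G=M_G'/M_G,\qquad M_G(y)=\int e^{xy-x^2/2}\,dG(x)\ge e^{-B|y|-B^2/2}.$$
It satisfies $|f_G|\le B$ and $0\le f_G'\le B^2$.

**A finite set of rules.** For two priors $G,H$, put $\Delta=M_G-M_H$, and let $\delta_k$ be the difference of their $k$-th moments. The Hermite expansion of $e^{xy-x^2/2}$ gives
$$\|\Delta\|_{L^2(\varphi)}^2\le\|\Delta'\|_{L^2(\varphi)}^2=\sum_{k\ge1}\frac{\delta_k^2}{(k-1)!}.$$
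The terms with $k>D$ sum to at most $(C/D)^D=N^{-6+o(1)}$. If $|\delta_k|\le N^{-2}$ for all $k\le D$, both norms are therefore $O(N^{-2})$.

Since $f_G-f_H=(\Delta'-f_H\Delta)/M_G$, Cauchy–Schwarz then gives, for $|\mu|\le B$,
$$|r(f_G,\mu)-r(f_H,\mu)|\le C\int(|\Delta'|+|\Delta|)e^{2B|y|}\varphi(y)\,dy\le CN^{-2}. \tag{14}$$
Partition the space of the first $D$ moments into cubes of side $N^{-2}$, and keep one prior from each cube that contains one. The resulting set $\mathcal G$ has $\log|\mathcal G|\le CD\log N$.

**The pairwise inequality.** Fix $G,H$ and $|\mu|\le B$. Let $U=M_G'M_H-M_GM_H'$, and use the $L^2$ norm with weight
$$e^{-V(y)}=\frac{\varphi(y-\mu)}{M_G(y)^2M_H(y)^2}\le C\varphi(y)e^{5B|y|}.$$
Here $|V'(y)-y|=|2f_G+2f_H-\mu|\le5B$. Direct calculation gives
$$f_G-f_H=\frac U{M_GM_H},\qquad S(f_G,y)-S(f_H,y)=\frac{2U'-(2y+f_G+f_H)U}{M_GM_H}.$$
In particular, $\mathbf E(f_G-f_H)^2=\|U\|^2$.

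We can write $U(y)=\int e^{sy}\,d\nu(s)$, where $\nu$ is a signed measure on $[-2B,2B]$ of total variation at most $2B$. Let $P$ be the Taylor polynomial of $U$ of degree $D$ at zero, and let $Q=U-P$. Then
$$|Q|+|Q'|+|yQ|\le\frac{C^D}{D!}(1+|y|)^{D+2}e^{2B|y|}.$$
Gaussian moment bounds show that the right side has norm at most $C^DD^{D/2}/D!\le(C/\sqrt D)^D\le N^{-2}$. Applying Lemma A.3 to $P$ gives
$$\mathbf E\big(S(f_G,\cdot)-S(f_H,\cdot)\big)^2\le CD\big(\mathbf E(f_G-f_H)^2+N^{-4}\big). \tag{15}$$

**Aggregation.** Use the losses $L_G(y)=S(f_G,y)\mathbf 1\{|y|\le B+D\}$. Their bias is at most $Ce^{-D^2/4}\le1/N$. Their pairwise differences are at most $CD$, because the $y^2$ terms cancel. Truncation only decreases the left side of (15).

Lemma 5.1 therefore applies with $\eta=c/D$, $\xi=1/N$ and the uniform prior on $\mathcal G$. By (14), the excess risk over any $f_G$, on any initial part of the epoch, is at most
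$$CD\log|\mathcal G|+C\le C\frac{(\log N)^3}{(\log\log N)^2}.$$
Take $G$ to be the empirical distribution of $\theta_1,\dots,\theta_n$ and sum over epochs. The bound for epoch $l$ is of order $8^l/l^2$, so the sum is at most a constant times its last term. ∎

### A.6 Proof of the lower bound in Proposition 4

As in [20], we perturb a fixed prior. We use one family of perturbations for all rounds between $\sqrt n$ and $n$, so that the lower bounds for these rounds can be added. Let $n$ be large and put $d=\lfloor\log n/(10\log\log n)\rfloor$.

**A family of priors.** Let $\mu_k=kB/d$ for $0\le k\le d$. Let $p_0$ be the density of an observation whose mean is uniform on these points, and let $f_0$ be the corresponding Bayes rule. The functions
$$\psi(y)=\sum_{k=0}^dc_k\frac{\varphi(y-\mu_k)}{p_0(y)},\qquad\sum_kc_k=0,$$
form a $d$-dimensional subspace of $L^2(p_0)$. Choose an orthonormal basis $\psi_1,\dots,\psi_d$. Unmarked norms below are those of $L^2(p_0)$.

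To bound the coefficients, let $T_k$ be the Lagrange polynomial with $T_k(\mu_j)=\mathbf 1\{j=k\}$. Put $P_k(y)=\mathbf E\,T_k(y+\mathrm iZ')$, with $Z'$ an independent standard normal variable. Rotational invariance of $Z+\mathrm iZ'$ gives $\mathbf EP_k(\mu+Z)=T_k(\mu)$. Hence $c_k=\int P_k\psi\,p_0$.

Since $|T_k(z)|\le(d(|z|+B)/B)^d$, Gaussian moment bounds give $|c_k|\le\|P_k\|\le(Cd)^{3d/2}$ whenever $\|\psi\|=1$. If $w_k(y)$ is the posterior probability of $\mu_k$, then
$$\psi=(d+1)\sum_kc_kw_k,\qquad w_k'=(\mu_k-f_0)w_k.$$
So, for each basis function and large $d$, the quantities $(d+1)|c_k|$, $\|\psi\|_\infty$ and $\|\psi'\|_\infty$ are at most $d^{2d}$.

Put $\rho=1/(2d^{2d+1})$. For $v\in[-\rho,\rho]^d$, let $\psi_v=\sum_jv_j\psi_j$. Then $|\psi_v|\le1/2$ and $|\psi_v'|\le1/2$. The coefficient bound shows that $p_v=p_0(1+\psi_v)$ is the Gaussian mixture of a probability measure $G_v$ on the grid. Its Bayes rule satisfies
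$$f_v=f_0+\frac{\psi_v'}{1+\psi_v},\qquad\partial_{v_j}f_v=\frac{\psi_j'}{1+\psi_v}-\frac{\psi_v'\psi_j}{(1+\psi_v)^2}. \tag{16}$$

**The basis has large derivatives.** Let $J=\sum_j\|\psi_j'\|^2$ and $V=-\log p_0$. Since $V'=y-f_0$, we have $V'^2\ge y^2/2-B^2$ and $V''\le1$. The functions $u_j=\psi_j\sqrt{p_0}$ are orthonormal in $L^2(\mathbb R)$, and integration by parts gives
$$\|\psi_j'\|^2=\int\Big[u_j'^2+\Big(\frac{V'^2}4-\frac{V''}2\Big)u_j^2\Big]\ge\frac18\int(u_j'^2+y^2u_j^2)-\frac{B^2}4-\frac12 .$$
The operator $-\partial_y^2+y^2$ has eigenvalues $1,3,5,\dots$. By the variational principle, its quadratic form summed over $d$ orthonormal functions is at least $d^2$. Hence $J\ge d^2/16\ge36d$ for large $d$.

**The cost of one round.** Draw the coordinates of $v$ independently with density $\rho^{-1}\cos^2(\pi v_j/(2\rho))$ on $[-\rho,\rho]$. Given $v$, draw the means independently from $G_v$. We may clip any estimator to $[-B,B]$ and condition on its internal randomness.

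Write its output at time $t+1$ as $\hat f(Y_{t+1})$, where the function $\hat f$ depends on $Y_1,\dots,Y_t$. The conditional mean of $\theta_{t+1}$ given $v,Y_1,\dots,Y_{t+1}$ is $f_v(Y_{t+1})$. So the expected excess loss over $f_v$ is
$$\mathbf E\int(\hat f-f_v)^2p_v\ge\tfrac12\,\mathbf E\|\hat f-f_v\|^2. \tag{17}$$

We apply the van Trees argument [13]. Let $\sigma_j$ be the derivative in $v_j$ of the log joint density of $(v,Y_1,\dots,Y_t)$. One observation has Fisher information at most $2I$, because $1+\psi_v\ge1/2$ and the $\psi_j$ are orthonormal. The prior has information $\pi^2\rho^{-2}I$, and $\pi^2\rho^{-2}=4\pi^2d^{4d+2}\le\sqrt n$ for large $n$. Thus
$$\mathbf E\,\sigma\sigma^{\top}\preceq(2t+\sqrt n)I .$$

For each $y$, integration by parts in $v_j$ gives $\mathbf E[(\hat f(y)-f_v(y))\sigma_j]=\mathbf E\,\partial_{v_j}f_v(y)$. Multiply by $\psi_j'(y)$, sum over $j$, and integrate against $p_0$. By (16),
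$$\mathbf E\int(\hat f-f_v)\Big(\sum_j\sigma_j\psi_j'\Big)p_0\ge\frac23J-2\sqrt{dJ}\ge\frac J3 .$$
By Cauchy–Schwarz, the square of the left side is at most $(2t+\sqrt n)J\,\mathbf E\|\hat f-f_v\|^2$. For $t\ge\sqrt n$, the excess loss (17) is therefore at least $J/(54t)$.

**Summing the rounds.** The expected cumulative excess over $f_v$ is at least
$$\sum_{\sqrt n\le t<n}\frac J{54t}\ge c\,d^2\log n\ge c\,\frac{(\log n)^3}{(\log\log n)^2},$$
since the earlier rounds contribute nonnegative terms. For every realization of $v$ and $\theta$, we have $\inf_f\sum_tr(f,\theta_t)\le\sum_tr(f_v,\theta_t)$. So the average of $\operatorname{Reg}_n(\hat\theta,\theta)$ obeys the same lower bound, and it holds for some deterministic $\theta\in[-B,B]^n$. ∎
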